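\documentclass[final,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Improved even-degree Levenshtein bounds and optimality of the singly shortened Kerdock codes from a rank inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$. For $d<n/2$, we prove a matrix inequality that bounds $A(n,d)$ by a convex combination of a linear programming bound and a rank. It yields a closed formula, for binary and for spherical codes, that is strictly smaller than Levenshtein's bound in the interior of every interval where that bound has even degree at least four. Along suitable sequences with $n-2d$ close to $\sqrt n$, the formula is smaller than the optimum of Delsarte's linear program by a factor arbitrarily close to two. It is attained by the singly shortened Kerdock codes, so that $A(4^m-1,2^{2m-1}-2^{m-1})=2^{4m-1}$ for every $m\ge2$.
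\end{abstract}

\section{Introduction}

The maximum size $A(n,d)$ of a binary code with length $n$ and minimum distance at least $d$ is known exactly for few infinite families of parameters. Most upper bounds start from Delsarte's linear program on the distance distribution~\cite{Del73}. For example, Best and Brouwer used it to show that the Hamming codes remain optimal when shortened up to three times~\cite{BB77}.

Schrijver strengthened this program to a semidefinite program (SDP) on triples of codewords~\cite{Sch05}, and Gijswijt, Mittelmann, and Schrijver passed to quadruples~\cite{GMS12}. The quadruple program is expensive to solve. Tseng, Lai, and Yu sought further matrix inequalities by splitting the coordinates into several parts, and reported $A(18,4)\le6551$~\cite{TLY22}. These bounds are computed for one pair $(n,d)$ at a time.

On the other hand, Levenshtein gave an explicit feasible solution of the dual linear program for all parameters, and likewise for spherical codes~\cite{Lev95,Lev98}. The range of distances is divided into intervals, on which he uses polynomials of degrees $1,2,3,\dots$ in turn. These polynomials are optimal for their degrees. Polynomials of higher degree can do better; see \cite{BDHSS19} for finite parameters and \cite{Sal26} for the asymptotic rate.

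The Kerdock codes~\cite{Ker72} have been a test case for all of these methods. They have length $4^m$, size $2^{4m}$, and minimum distance $2^{2m-1}-2^{m-1}$. For $m\ge3$ their optimality was open for about fifty years. Cohn, de Laat, and Leijenhorst proved it for $m=3,4,5$ with exact three-point bounds for the associated spherical codes~\cite{CLL24}. The remaining cases were then proved by Cheng, whose work we know through the account in \cite[Section~1.2]{CLL24}. Shortening an optimal code need not give an optimal code. To our knowledge, the shortened Kerdock code was known to be optimal only for $m=2$, where $A(15,6)=128$~\cite{MS77}.

In this paper, we continue the search begun in \cite{TLY22} for matrix inequalities that go beyond Schrijver's at small cost. The extra information we use is the rank of the matrices in Delsarte's inequalities. Let $\alpha=1-2d/n\in(0,1)$, and let $L_{2k-1}(\alpha)$ be Levenshtein's expression of degree $2k-1$. Under the sign conditions (\ref{eq:H}) below, we prove
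\begin{equation}\label{eq:intro}
A(n,d)\le \alpha\,L_{2k-1}(\alpha)+(1-\alpha)\sum_{i=0}^{k}\binom ni .
\end{equation}
For $k\ge2$, the conditions hold inside the interval on which Levenshtein uses degree $2k$, and there (\ref{eq:intro}) is strictly smaller than his bound (Theorem~\ref{thm:compare}). The same holds for spherical codes (Theorem~\ref{thm:sphere}). The first case reads
\[
A(n,d)\le n+1+(n-1)d+\frac{(n-1)t(t+1)}{n-t^2},\qquad t=n-2d,\quad 0<t<\sqrt n .
\]
This formula is attained infinitely often. It gives
\[
A(4^m-1,\,2^{2m-1}-2^{m-1})=2^{4m-1}\qquad\text{for all } m\ge2
\]
(Theorem~\ref{thm:kerdock}), for example $A(63,28)=2048$ and $A(255,120)=32768$. The known optimality of the binary Kerdock codes follows at once. None of our proofs uses a computer.

The formula is not a consequence of Delsarte's inequalities of any degree. Along suitable sequences it improves on the optimum of the linear program by a factor arbitrarily close to two (Proposition~\ref{pro:lp}). It also gives $A(20,8)\le268$, whereas Schrijver's SDP gives $274$, and we show that splitting the coordinates cannot lower Schrijver's optimum (Proposition~\ref{pro:split}). The exact value $A(20,8)=256$ is known from quadruples~\cite{GMS12}, and we claim no new entry in the tables for $n\le28$. Our gain over Levenshtein's bound is at most a factor of two, so it does not affect asymptotic rates.

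Rank arguments for codes go back to the absolute bound for sets with few distances~\cite{Del73,DGS77} and to Haemers' bound~\cite{Hae79}. Glazyrin and Yu combined them with positive definite functions, again for sets with few distances~\cite{GY18}. Here the number of distances is unrestricted. The closest idea we know is that of Bukh and Cox~\cite{BC20}, who bound the coherence of a set of vectors by normalizing the kernel of its Gram matrix. We work with the kernel of an entrywise polynomial of the Gram matrix, and our normalization is a variant of Lewis's change of density~\cite{Lew78}.

Section~\ref{sec:lev} reviews Levenshtein's bound. In Section~\ref{sec:rank} we prove the rank inequality, and in Section~\ref{sec:binary} we apply it to binary codes. Section~\ref{sec:gen} treats spherical codes, and Section~\ref{sec:con} closes with some questions.

\section{Krawtchouk polynomials and Levenshtein's bound}\label{sec:lev}

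We write binary words as elements of $\{\pm1\}^n$ and put $u_{xy}=\langle x,y\rangle/n$. A code $C$ has minimum distance at least $d$ if and only if $u_{xy}\le\alpha=1-2d/n$ for all distinct $x,y\in C$. We denote the all-one matrix by $J$ and the entrywise product by $\circ$. The notation $X\succeq Y$ means that $X-Y$ is positive semidefinite.

For $0\le i\le n$, let $r_i=\binom ni$, and let $P_i$ be the normalized Krawtchouk polynomial of degree $i$. It satisfies
\[
r_iP_i(u_{xy})=\sum_{|I|=i}\ \prod_{a\in I}x_ay_a,
\]
where $I$ runs over subsets of $\{1,\dots,n\}$. Let $\mu$ be the distribution of $u_{xy}$ for independent uniform $x$ and $y$. The following properties are standard~\cite{Del73,MS77}.
\begin{itemize}
\item[(P1)] $P_i$ has degree $i$ and positive leading coefficient, $P_i(1)=1$, and $\int P_iP_j\,d\mu=\delta_{ij}/r_i$.
\item[(P2)] For every code $C$, the matrix $(P_i(u_{xy}))_{x,y\in C}$ is positive semidefinite and has rank at most $r_i$.
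\item[(P3)] On the support of $\mu$, each product $P_iP_j$ is a nonnegative linear combination of the $P_l$.
\item[(P4)] $P_i(-u)=(-1)^iP_i(u)$.
\end{itemize}
Define
\[
S_k=\sum_{i=0}^k r_iP_i,\qquad E_k=\sum_{\substack{0\le i\le k\\ k-i\text{ even}}}r_iP_i,\qquad R_k=S_k(1)=\sum_{i=0}^kr_i .
\]
For $k<n$, the Christoffel--Darboux formula gives
\begin{equation}\label{eq:CD}
(1-u)S_k(u)=c_k\bigl(P_k(u)-P_{k+1}(u)\bigr),
\end{equation}
where $c_k=\binom{n-1}k$. By (P4) we have $2E_k(u)=S_k(u)+(-1)^kS_k(-u)$, and hence
\begin{equation}\label{eq:CD2}
(1-u^2)E_k(u)=c_k\bigl(P_k(u)-uP_{k+1}(u)\bigr).
\end{equation}
Let $\xi_k$ and $\eta_k$ be the largest zeros of $S_k$ and $E_k$, respectively, with $\eta_0=-1$. In Levenshtein's notation they are $t_k^{1,0}$ and $t_k^{1,1}$. Put
\begin{equation}\label{eq:L}
L_{2k-1}(\alpha)=R_k-\frac{S_k(\alpha)}{P_k(\alpha)},\qquad
L_{2k}(\alpha)=R_k-\frac{(1+\alpha)S_k(\alpha)}{P_k(\alpha)+P_{k+1}(\alpha)} .
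\end{equation}

\begin{theorem}\cite{Lev95,Lev98}\label{thm:lev}
Let $\alpha=1-2d/n$ and $1\le k\le n-2$. Then $A(n,d)\le L_{2k-1}(\alpha)$ if $\eta_{k-1}\le\alpha\le\xi_k$, and $A(n,d)\le L_{2k}(\alpha)$ if $\xi_k\le\alpha\le\eta_k$.
\end{theorem}

We use Theorem~\ref{thm:lev} only for comparison. Our bound uses Levenshtein's polynomial of odd degree outside its usual interval, so we include its construction. The conditions we need are
\begin{equation}\label{eq:H}
0<\alpha<1,\qquad S_i(\alpha)\ge0\ \text{ for } 0\le i<k,\qquad P_k(\alpha)<0 .
\end{equation}

\begin{lemma}\label{lem:poly}
Assume (\ref{eq:H}), and let
\[
\tau(u)=\sum_{i=0}^{k-1}\frac{S_i(\alpha)S_i(u)}{c_i},\qquad q(u)=(u-\alpha)\tau(u),\qquad f(u)=q(u)\tau(u).
\]
Then $\tau(1)>0$. On the support of $\mu$ we have $f=\sum_l f_lP_l$, where all $f_l\ge0$, $f_0>0$, and $f(1)/f_0=L_{2k-1}(\alpha)$.
\end{lemma}

\begin{proof}
Every term of $\tau(1)$ is nonnegative and the first is positive. Put $D_{-1}=0$ and
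\[
D_i(u)=S_i(\alpha)P_{i+1}(u)-P_{i+1}(\alpha)S_i(u).
\]
Since $S_i=S_{i-1}+r_iP_i$, we also have $D_{i-1}(u)=S_i(\alpha)P_i(u)-P_i(\alpha)S_i(u)$. Write $u-\alpha=(1-\alpha)-(1-u)$ and apply (\ref{eq:CD}) at $\alpha$ and at $u$. This gives
\[
(u-\alpha)\frac{S_i(\alpha)S_i(u)}{c_i}=D_i(u)-D_{i-1}(u).
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:q}
q(u)=S_{k-1}(\alpha)P_k(u)-P_k(\alpha)S_{k-1}(u).
\end{equation}
By (\ref{eq:H}), both $q$ and $\tau$ are nonnegative combinations of the $P_l$. By (P3), so is $f$. As $\deg\tau<k$, property (P1) gives $\int P_k\tau\,d\mu=0$ and $\int S_{k-1}\tau\,d\mu=\tau(1)$. Thus $f_0=\int q\tau\,d\mu=-P_k(\alpha)\tau(1)>0$, and
\[
\frac{f(1)}{f_0}=\frac{q(1)}{-P_k(\alpha)}=R_{k-1}-\frac{S_{k-1}(\alpha)}{P_k(\alpha)}=L_{2k-1}(\alpha). \qedhere
\]
\end{proof}

\section{A rank inequality for Gram matrices}\label{sec:rank}

Delsarte's argument sums $f(u_{xy})$ over all pairs of codewords and discards the off-diagonal terms, which are nonpositive. If $|C|>R_k$, these terms cannot all vanish, because $(q(u_{xy}))$ would then be a nonsingular diagonal matrix of rank at most $R_k$. In this section we show that each dimension of the kernel of this matrix lowers the bound by $(1-\alpha)/\alpha$.

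The kernel may be spread unevenly over the codewords. We compensate for this with the following weights.

\begin{lemma}\label{lem:weights}
Let $K$ be a subspace of $\mathbb R^M$ and let $\gamma>0$. There is a vector $w\in[1,1+\gamma]^M$ such that, with $W=\diag(w)$, the orthogonal projection $\Pi$ onto $W^{-1/2}K$ satisfies
\begin{equation}\label{eq:w}
w_x=1+\gamma\,\Pi_{xx}\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
If $K=0$, take $w_x=1$. Otherwise, let the columns of a matrix $N$ form a basis of $K$. The orthogonal projection onto $W^{-1/2}K$ is
\[
\Pi(w)=W^{-1/2}N\,(N^{\mathsf T}W^{-1}N)^{-1}N^{\mathsf T}W^{-1/2}.
\]
It depends continuously on $w\in[1,1+\gamma]^M$, and its diagonal entries lie in $[0,1]$. Hence $w\mapsto(1+\gamma\,\Pi(w)_{xx})_x$ is a continuous map of this cube into itself. By Brouwer's theorem it has a fixed point.
\end{proof}

\begin{theorem}\label{thm:rank}
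Let $0<\alpha<1$. Let $U$ be a real positive semidefinite $M\times M$ matrix with diagonal entries $1$ and off-diagonal entries at most $\alpha$. Let $T$ be a real symmetric $M\times M$ matrix with diagonal entries $1$, and put
\[
G=\frac{U-\alpha J}{1-\alpha},\qquad Q=G\circ T,\qquad F=G\circ T\circ T .
\]
If $F\succeq J/L$ for some $L>0$, then
\[
M\le\alpha L+(1-\alpha)\rank Q .
\]
\end{theorem}

\begin{proof}
Let $\gamma=(1-\alpha)/\alpha$ and $\nu=M-\rank Q$. Apply Lemma~\ref{lem:weights} to $K=\ker Q$. Since $\tr\Pi=\nu$, we have
\begin{equation}\label{eq:sumw}
\sum_xw_x=M+\gamma\nu .
\end{equation}
Define
\[
Z_{xy}=\sqrt{w_xw_y}\;T_{xy}-\gamma\,\Pi_{xy}.
\]
By (\ref{eq:w}), $Z_{xx}=1$ for all $x$. The matrix $G$ has diagonal entries $1$ and nonpositive off-diagonal entries. Therefore
\begin{equation}\label{eq:expand}
M\ \ge\ \sum_{x,y}G_{xy}Z_{xy}^2\ =\ w^{\mathsf T}Fw-2\gamma\tr\bigl(QW^{1/2}\Pi W^{1/2}\bigr)+\gamma^2\sum_{x,y}G_{xy}\Pi_{xy}^2 .
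\end{equation}
We consider the three terms in turn. By (\ref{eq:sumw}) and the assumption on $F$, the first is at least $(M+\gamma\nu)^2/L$. The second is zero, because the columns of $W^{1/2}\Pi$ lie in $\ker Q$. For the third, the Schur product theorem gives $U\circ\Pi\circ\Pi\succeq0$, so $\sum_{x,y}U_{xy}\Pi_{xy}^2\ge0$. Also $\sum_{x,y}\Pi_{xy}^2=\tr\Pi=\nu$. Hence
\[
\gamma^2\sum_{x,y}G_{xy}\Pi_{xy}^2\ \ge\ -\gamma^2\frac{\alpha}{1-\alpha}\,\nu\ =\ -\gamma\nu .
\]
Substituting into (\ref{eq:expand}), we get $M+\gamma\nu\ge(M+\gamma\nu)^2/L$. Thus
\[
M+\frac{1-\alpha}{\alpha}\,(M-\rank Q)\le L,
\]
and multiplication by $\alpha$ gives the result.
\end{proof}

\begin{remark}\label{rem:inertia}
The rank of $Q$ may be replaced by its number of positive eigenvalues. Take $K$ to be the span of the eigenvectors of $Q$ with nonpositive eigenvalues, and let $\nu=\dim K$. The trace in (\ref{eq:expand}) is then nonpositive, and the rest of the proof is unchanged.
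\end{remark}

\section{Upper bounds for binary codes}\label{sec:binary}

\subsection{The general bound}

Define
\begin{equation}\label{eq:B}
B_k(\alpha)=\alpha L_{2k-1}(\alpha)+(1-\alpha)R_k=R_k-\frac{\alpha S_k(\alpha)}{P_k(\alpha)} .
\end{equation}

\begin{theorem}\label{thm:main}
If $1\le k\le n$ and $\alpha=1-2d/n$ satisfies (\ref{eq:H}), then $A(n,d)\le B_k(\alpha)$.
\end{theorem}

\begin{proof}
Let $C$ be a code of length $n$ and minimum distance at least $d$, and take $\tau,q,f$ from Lemma~\ref{lem:poly}. In Theorem~\ref{thm:rank}, set $U_{xy}=u_{xy}$ and $T_{xy}=\tau(u_{xy})/\tau(1)$ for $x,y\in C$. Then
\[
Q_{xy}=\frac{q(u_{xy})}{q(1)},\qquad F_{xy}=\frac{f(u_{xy})}{f(1)} .
\]
Since $\deg q\le k$, property (P2) gives $\rank Q\le R_k$. Since all $f_l\ge0$, it also gives $F\succeq(f_0/f(1))J=J/L_{2k-1}(\alpha)$. Hence $|C|\le B_k(\alpha)$.
\end{proof}

\begin{corollary}\label{cor:two}
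If $t=n-2d$ satisfies $0<t<\sqrt n$, then
\begin{equation}\label{eq:two}
A(n,d)\le n+1+(n-1)d+\frac{(n-1)t(t+1)}{n-t^2}.
\end{equation}
\end{corollary}

\begin{proof}
For $\alpha=t/n$ we have $S_1(\alpha)=1+t$ and $P_2(\alpha)=(t^2-n)/(n(n-1))$. So (\ref{eq:H}) holds with $k=2$, and
\[
L_3(\alpha)=n+1+\frac{n(n-1)(t+1)}{n-t^2},\qquad R_2=n+1+\binom n2 .
\]
Now use $(1-\alpha)\binom n2=(n-1)d$ in (\ref{eq:B}).
\end{proof}

\subsection{Comparison with Levenshtein's bound}

On an interval of even degree, the improvement can be computed exactly.

\begin{theorem}\label{thm:compare}
Let $2\le k\le n-2$ and $\xi_k<\alpha<\eta_k$. Then (\ref{eq:H}) holds. Moreover, if we write $L_{2k}(\alpha)=R_k+\theta c_k$, then $0<\theta<1$ and
\begin{equation}\label{eq:gain}
B_k(\alpha)=R_k+\frac{2\alpha}{2\alpha+(1-\alpha)(1-\theta)}\;\theta c_k\ <\ L_{2k}(\alpha).
\end{equation}
\end{theorem}

\begin{proof}
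Let $\zeta'<\zeta$ be the two largest zeros of $P_k$, and let $\rho=P_{k+1}/P_k$. The zeros of $P_k$ and $P_{k+1}$ interlace. Hence $\rho$ increases strictly from $-\infty$ to $+\infty$ on $(\zeta',\zeta)$, and also on $(\zeta,\infty)$. By (\ref{eq:CD}), the zeros of $S_k$ are the solutions of $\rho(u)=1$ other than $u=1$. Since $u=1$ is the only solution in $(\zeta,\infty)$, we have $\zeta'<\xi_k<\zeta$. So on $[\xi_k,\zeta)$ the polynomial $P_k$ is negative, and $\rho$ increases from $1$ to $+\infty$.

By (\ref{eq:CD}), the $S_i$ are orthogonal with respect to $(1-u)\,d\mu$, so $\xi_1<\dots<\xi_k$. Also $S_2(0)=1-n/2<0$, so $\xi_k\ge\xi_2>0$. Thus (\ref{eq:H}) holds at every point of $(\xi_k,\zeta)$.

The function $u\rho(u)$ increases on $[\xi_k,\zeta)$ from $\xi_k<1$ to $+\infty$. By (\ref{eq:CD2}), $E_k$ has exactly one zero in $(\xi_k,\zeta)$, at the point where $u\rho(u)=1$. For $u\ge\zeta$ we have $P_k(u)\ge0$ and $P_i(u)>0$ for $i<k$. Since $k\ge2$, this gives $E_k(u)>0$. So the zero just found is $\eta_k$. It follows that $\alpha$ satisfies (\ref{eq:H}) and that
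\[
1<\rho(\alpha)<1/\alpha .
\]

From now on write $\rho$ for $\rho(\alpha)$, and put $\lambda=-S_k(\alpha)/P_k(\alpha)$. By (\ref{eq:CD}), (\ref{eq:L}), and (\ref{eq:B}),
\[
\lambda=\frac{c_k(\rho-1)}{1-\alpha},\qquad L_{2k}(\alpha)-R_k=\frac{(1+\alpha)\lambda}{1+\rho},\qquad B_k(\alpha)-R_k=\alpha\lambda .
\]
Consequently
\[
\theta=\frac{(1+\alpha)(\rho-1)}{(1-\alpha)(1+\rho)}>0,\qquad 1-\theta=\frac{2(1-\alpha\rho)}{(1-\alpha)(1+\rho)}>0 .
\]
The second identity gives $2\alpha+(1-\alpha)(1-\theta)=2(1+\alpha)/(1+\rho)$. Therefore
\[
\frac{B_k(\alpha)-R_k}{L_{2k}(\alpha)-R_k}=\frac{\alpha(1+\rho)}{1+\alpha}=\frac{2\alpha}{2\alpha+(1-\alpha)(1-\theta)}<1. \qedhere
\]
\end{proof}

\begin{remark}
Fix $k\ge2$ and let $n\to\infty$. Then $R_k$ and $c_k$ are both $(1+O(1/n))\binom nk$, and $\alpha<\zeta=O(n^{-1/2})$. Levenshtein's bound is therefore $(1+\theta+o(1))\binom nk$, so it doubles across the interval. By (\ref{eq:gain}), as long as $\theta$ stays bounded away from $1$, we have
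\[
A(n,d)\le\bigl(1+O(n^{-1/2})\bigr)\binom nk .
\]
\end{remark}

For $k=2$, the condition $\xi_2<\alpha<\eta_2$ means $t>0$ and $t^2+2<n<(t+1)^2+1$. Table~\ref{tab} gives some examples.

\begin{table}[ht]
\caption{Levenshtein's bound and the bound (\ref{eq:two}), both rounded down}
\label{tab}
\centering
\begin{tabular}{rrrrl}
\toprule
$n$ & $d$ & $L_4$ & $B_2$ & $A(n,d)$\\
\midrule
15 & 6 & 139 & 128 & $128$ \cite{MS77}\\
20 & 8 & 313 & 268 & $256$ \cite{GMS12}\\
33 & 14 & 686 & 602 & \\
63 & 28 & 2162 & 2048 & $2048$ (Theorem~\ref{thm:kerdock})\\
68 & 30 & 4066 & 3285 & \\
255 & 120 & 33748 & 32768 & $32768$ (Theorem~\ref{thm:kerdock})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Shortened Kerdock codes}

\begin{theorem}\label{thm:kerdock}
For every integer $s\ge2$,
\[
A\Bigl(s^2-1,\frac{s^2-s}2\Bigr)\le\frac{s^4}2 .
\]
For every $m\ge2$, with $d_m=2^{2m-1}-2^{m-1}$,
\[
A(4^m-1,\,d_m)=A(4^m-2,\,d_m-1)=2^{4m-1}.
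\]
\end{theorem}

\begin{proof}
For $n=s^2-1$ and $d=(s^2-s)/2$ we have $t=s-1$ and $n-t^2=2(s-1)>0$. The right side of (\ref{eq:two}) is
\[
s^2+(s^2-2)\frac{s^2-s}2+(s^2-2)\frac s2=\frac{s^4}2 .
\]
Now let $s=2^m$. The Kerdock code has length $4^m$, minimum distance $d_m$, and $2^{4m}$ words~\cite{Ker72}. Hence
\[
2^{4m}\le A(4^m,d_m)\le2A(4^m-1,d_m)\le2^{4m},
\]
and equality holds throughout. Finally, $d_m$ is even, so $A(4^m-2,d_m-1)=A(4^m-1,d_m)$~\cite{MS77}.
\end{proof}

\begin{remark}
The kernel used in the proof can be seen in the code itself. The shortened Kerdock code is a union of $s^2/2$ cosets of the simplex code, and each coset is an orthogonal array of strength two. The differences of their indicator vectors therefore lie in $\ker Q$. They span a space of dimension $s^2/2-1$, which is exactly $|C|-R_2$.
\end{remark}

\subsection{Comparison with linear and semidefinite programs}

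We index a distance distribution by the inner products $g\in\{n,n-2,\dots,-n\}$. Delsarte's bound $\mathrm{LP}(n,d)$ is the maximum of $\sum_gA_g$ over nonnegative $A_g$ such that $A_n=1$, $A_g=0$ for $n-2d<g<n$, and
\begin{equation}\label{eq:del}
\sum_gA_gP_i(g/n)\ge0\qquad\text{for }1\le i\le n .
\end{equation}

\begin{proposition}\label{pro:lp}
Fix $0<\delta<1$. Let $n$ and $t$ be multiples of $4$ such that $n\to\infty$ and $\sqrt n-t\to\delta$, and let $d=(n-t)/2$. Then
\[
A(n,d)\le(1+o(1))\frac{n^2}2,\qquad \mathrm{LP}(n,d)\ge(1-o(1))\frac{n^2}{1+\delta}.
\]
\end{proposition}

\begin{proof}
We have $n-t^2\sim2\delta t$, so the last term of (\ref{eq:two}) is $O(n^{3/2})$. This proves the first claim.

For the second, fix $\beta$ with $(1-\delta)/(1+\delta)<\beta<1$. We construct a feasible solution supported on $\{n,t,-t,-t-4,-n\}$, with $A_n=1$ and $A_{-n}=\beta$. Write $a=A_{-t-4}$ and $m_i=\sum_gA_gg^i$. We impose $m_1=m_3=0$ and $m_2=nm_0$. The equations $m_3-t^2m_1=0$ and $m_2-t^2m_0=(n-t^2)m_0$ give
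\[
a=\frac{(1-\beta)n(n^2-t^2)}{8(t+2)(t+4)}\sim\frac{(1-\beta)n^2}8,\qquad
m_0=\frac{(1+\beta)(n^2-t^2)+8(t+2)a}{n-t^2}\sim\frac{(1-\beta)n^2}{2\delta}.
\]
The two remaining values are determined by
\[
A_t+A_{-t}=m_0-a-1-\beta,\qquad t(A_t-A_{-t})=(t+4)a-(1-\beta)n .
\]
Thus $A_t\sim m_0/2$ and $A_{-t}\sim(1/2-\delta/4)m_0$, and both are positive for large $n$.

The moment conditions give equality in (\ref{eq:del}) for $i=1,2,3$. For $i=4$ we use $24r_4P_4(g/n)=g^4-(6n-8)g^2+3n(n-2)$. Summing this against $A_g$ gives
\[
m_4-(3n^2-2n)m_0=\Bigl(1+\beta-\frac{1-\beta}\delta+o(1)\Bigr)n^4,
\]
which is positive by the choice of $\beta$.

Next let $5\le i\le n-5$. For $g\in\{t,-t,-t-4\}$, the binomial probability $\mu(\{g/n\})$ is at least a positive constant times $n^{-1/2}$. By (P1), $\mu(\{g/n\})P_i(g/n)^2\le1/\binom n5$, so $P_i(g/n)=O(n^{-9/4})$ uniformly in $i$. The left side of (\ref{eq:del}) is therefore at least $1-\beta-O(n^{-1/4})>0$.

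Finally, all five distances $(n-g)/2$ are even, so $P_{n-i}(g/n)=P_i(g/n)$ on the support. This covers $i\ge n-4$. Hence $\mathrm{LP}(n,d)\ge m_0$ for large $n$. Letting $\beta$ decrease to $(1-\delta)/(1+\delta)$ completes the proof.
\end{proof}

We turn to the semidefinite programs. Schrijver's SDP has variables $z_{a,b}^c$, one for each standard basis matrix $\mathsf M_{a,b}^c$ of the Terwilliger algebra. It maximizes $\sum_a\binom naz_{a,0}^0$ subject to the linear conditions (i)--(v) listed in \cite[Section~II]{TLY22} and to
\begin{equation}\label{eq:sch}
\sum_{a,b,c}z_{a,b}^c\,\mathsf M_{a,b}^c\succeq0,\qquad \sum_{a,b,c}\bigl(z_{a+b-2c,0}^0-z_{a,b}^c\bigr)\mathsf M_{a,b}^c\succeq0 .
\end{equation}
Given a partition of the coordinates, the split SDP of \cite[Section~V]{TLY22} has the same form. Its indices are vectors $\bm a,\bm b,\bm c$ with one entry for each part.

\begin{proposition}\label{pro:split}
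For every partition of the coordinates, the optimum of the split SDP is at least the optimum of Schrijver's SDP.
\end{proposition}

\begin{proof}
Given a feasible solution of Schrijver's SDP, put $z_{\bm a,\bm b}^{\bm c}=z_{|\bm a|,|\bm b|}^{|\bm c|}$, where $|\bm a|$ is the sum of the entries of $\bm a$. Each $\mathsf M_{a,b}^c$ is the sum of the $\mathsf M_{\bm a,\bm b}^{\bm c}$ with $(|\bm a|,|\bm b|,|\bm c|)=(a,b,c)$. So the two matrices of the split SDP are exactly those in (\ref{eq:sch}). Each split linear condition becomes the corresponding unsplit condition for $(|\bm a|,|\bm b|,|\bm c|)$. The objective values agree by Vandermonde's identity.
\end{proof}

Schrijver's computation gives $A(20,8)\le274$~\cite{Sch05}, while (\ref{eq:two}) gives $21+152+95=268$. Thus (\ref{eq:two}) is implied neither by Schrijver's SDP nor by any of its split versions.

\section{Generalization}\label{sec:gen}

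Theorem~\ref{thm:rank} does not refer to the Hamming space. The proof of Theorem~\ref{thm:main} uses only that the $u_{xy}$ are inner products of unit vectors, together with (P1)--(P3) and (\ref{eq:CD}). We now apply it on the unit sphere of $\mathbb R^n$, where $n\ge3$.

In this section $u_{xy}=\langle x,y\rangle$, the $P_i$ are the Gegenbauer polynomials with $P_i(1)=1$, and $r_i$ is the dimension of the space of spherical harmonics of degree $i$. Properties (P1)--(P4) hold, and so does (\ref{eq:CD}) with $c_k=\binom{n+k-2}k$~\cite{DGS77,Lev98}. Define $S_k$, $R_k$, $\xi_k$, $\eta_k$, $L_{2k-1}$, $L_{2k}$, and $B_k$ as before. Levenshtein's bound on $[\xi_k,\eta_k]$ is again $L_{2k}$.

\begin{theorem}\label{thm:sphere}
Let $C$ be a set of unit vectors in $\mathbb R^n$, $n\ge3$, with pairwise inner products at most $\alpha$. If (\ref{eq:H}) holds, then $|C|\le B_k(\alpha)$. If $k\ge2$ and $\xi_k<\alpha<\eta_k$, then (\ref{eq:H}) and (\ref{eq:gain}) hold, so this bound is strictly smaller than Levenshtein's.
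\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:poly} and Theorem~\ref{thm:main} apply without change. In the proof of Theorem~\ref{thm:compare}, the only step specific to the Hamming space is the inequality $S_2(0)<0$. On the sphere $r_2=(n-1)(n+2)/2$ and $P_2(0)=-1/(n-1)$, so $S_2(0)=-n/2<0$.
\end{proof}

For example, take $\alpha=1/2$, which is the kissing number problem. For $n=7$ we get $B_3=136.5$, and for $n=14$ we get $B_4=3395$. The numerical linear programming bounds of Odlyzko and Sloane are $140$ and $3492$~\cite{OS79}. In these two cases, numerical three-point bounds based on \cite{BV08} are smaller than ours.

\section{Conclusion}\label{sec:con}

We have combined the positivity and the low rank of Delsarte's matrices in one inequality. It improves Levenshtein's bound for binary and spherical codes inside every interval of even degree at least four, and it proves that all singly shortened Kerdock codes are optimal.

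Several questions remain. We have not classified the codes that attain Theorem~\ref{thm:kerdock}, and it is natural to ask whether they all come from mutually unbiased Hadamard matrices. We also leave open whether the doubly shortened Kerdock codes are optimal for $m\ge3$. Their size is below $R_2$, so a dimension count forces no kernel.

Finally, the matrix $T$ in Theorem~\ref{thm:rank} is arbitrary, and we have used only Levenshtein's choice. Optimizing $T$, together with Remark~\ref{rem:inertia} and the integrality of distances, may give stronger bounds for individual parameters.

\end{document}
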